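# Counting the building blocks of aggregate demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many elementary preferences, and how many parameters, are needed to describe the aggregate behavior of homothetic consumers of $n$ goods. For a single market, two elementary preferences suffice: every homothetic preference is exactly the aggregate of two indecomposable ones, with any prescribed incomes. For a whole class of preferences, we find the size of the smallest aggregation-invariant domain that reproduces its cost-of-living indices up to a small fixed error on a fixed bounded range of prices. As $n$ grows, the dimension of this domain is polynomial for Leontief preferences, $e^{\Theta(\sqrt n)}$ for linear preferences, and $e^{\Theta(n)}$ for substitutes, complements, or all homothetic preferences. If the domain must be generated by a finite menu of preferences, the size of the menu is, respectively, polynomial, exponential, and doubly exponential. We apply the results to summary statistics of heterogeneity and to bidding languages for Fisher markets.

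## 1 Introduction

How many elementary preferences does it take to describe a market? Sandomirskiy and Ushchev (2024), henceforth SU, showed that aggregating homothetic consumers amounts to averaging their logarithmic expenditure functions. Domains invariant under aggregation are therefore convex sets, and every preference is a mixture, possibly over a continuum, of indecomposable ones. SU proposed using invariant domains generated by a finite menu of preferences as bidding languages. In such a domain, a population of any size is summarized by adding up parameter vectors.

The value of this proposal depends on how small the domain can be while still accommodating the consumers' tastes. Can a consumer imitate any linear preference by splitting her budget over a short menu? Are complements easier to accommodate than substitutes? Does it help to keep invariance but give up the menu?

In this paper, we count the building blocks in three senses.

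(i) *Building blocks of one market.* If the blocks can be chosen after the market is known, two are enough. Every homothetic preference is the aggregate of two indecomposable preferences, and the two incomes can be prescribed arbitrarily. The representation is exact and requires no smoothness.

(ii) *A menu for a whole domain.* Now choose the blocks in advance, and require their mixtures to match the cost-of-living index of every preference in a given domain. We allow a small fixed error $\varepsilon$ and consider a fixed bounded range of prices. For large $n$, the smallest menu has $n^{\Theta(1/\varepsilon)}$ items for Leontief preferences and $e^{\Theta(n)}$ items for linear ones. For substitutes, and equally for complements, it is doubly exponential in $n$.

(iii) *Parameters without a menu.* General invariant domains are much more economical. Under the same accuracy requirement, the three counts become $n^{\Theta(\log(1/\varepsilon))}$, $e^{\Theta(\sqrt n)}$, and $e^{\Theta(n)}$. Thus the popular parametric families are misleading guides to the domains that contain them. Leontief preferences are far simpler than linear ones, but complements are no simpler than substitutes.

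The results have two applications.

**Summary statistics of heterogeneity.** The lower bounds in (iii) apply to any population averages from which an analyst hopes to recover the aggregate cost-of-living index. Conversely, for every domain, sufficiently accurate statistics can be converted into an invariant domain of rational preferences with no additional parameters.

**Bidding languages.** Suppose a market maker sees only the supply and the budget-weighted sum of the bids. For linear consumers with values in a fixed finite set containing $0$ and $1$, bids of length $e^{\Theta(\sqrt n)}$ are necessary and sufficient to find approximate equilibrium prices at any fixed tolerance below $1/3$.

The main obstacle in (iii) is rationality. Standard low-dimensional approximations produce functions that are not expenditure functions. Our approximating domains consist of preferences that are well defined at all prices.

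### 1.1 Related literature

The aggregate consumer goes back to Eisenberg (1961). The notions of invariant domain, completion, and indecomposable preference are due to SU. Their Theorem 3 represents a preference by a probability measure on indecomposable ones. We show that, in the full domain, two atoms with prescribed weights suffice. Density of extreme points is familiar for convex functions under addition (Johansen, 1974; Bronshtein, 1978), but it yields only approximate representations. Our exact one uses the Baire category method, in the spirit of De Blasi and Pianigiani (1982).

Exact aggregation theory asks which demand systems depend on a population through a few statistics (Gorman, 1953; Lau, 1982). We fix the preferences, allow an error, and count the statistics. The conflict between flexible functional forms and global concavity is discussed by Diewert and Wales (1987).

The exponent $\sqrt n$ has a known origin. It is the approximate degree of the AND function (Nisan and Szegedy, 1994), and it governs the quantum communication complexity and approximate rank of set disjointness (Razborov, 2003; Aaronson and Ambainis, 2005). Our lower bounds on dimension for Leontief and linear preferences use the pattern matrix method of Sherstov (2011). We do not claim the $\sqrt n$ rate for approximation by arbitrary functions. Our contribution there is to attain it with rational preferences that exhibit substitutability and approximate demand at every price.

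The closest work on choice models is by Chierichetti et al. (2024), who show that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to approximately predict a random utility model. Thaler, Ullman, and Vadhan (2012) use polynomial approximations as additive summaries of databases. Chierichetti, Kumar, and Tomkins (2021) compress a given random utility model to $\tilde O(n^2)$ bits, and Kroer et al. (2019) compress a given Fisher market. In these two papers the compression is tailored to the population, whereas an invariant domain is fixed beforehand. Negative bids appear in product-mix auctions (Baldwin et al., 2024). Balcan and Harvey (2018) show that gross substitutes over indivisible goods have no concise approximate representation. Our construction for divisible goods also covers complements.

## 2 Preliminaries

**Notation.** There are $n\ge2$ goods, $[n]=\{1,\dots,n\}$, and $\mathbf 1=(1,\dots,1)$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The letters $c$ and $C$ denote positive constants independent of $n$, and $\Theta(x)$ is a quantity between $cx$ and $Cx$.

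**Preferences and aggregation.** A homothetic preference is represented by its expenditure function $E$, which is positive, concave, and homogeneous of degree one on $\mathbb R^n_{++}$. Every such function is non-decreasing and represents a preference. We normalize $E(\mathbf 1)=1$ and identify the preference with $f=\ln E$, its logarithmic cost-of-living index. The set of all such $f$ is denoted by $\mathcal L$, and a *domain* is a subset of $\mathcal L$.

Demand at a unit budget is the superdifferential of $f$, so expenditure shares are $s_i=p_i\,\partial f/\partial p_i$. By Theorem 1 of SU, consumers $f_k$ with income shares $\beta_k$ have the aggregate preference
$$f=\sum_k\beta_kf_k .$$
A domain is *invariant* if it is convex. A preference is *indecomposable* if it is an extreme point of $\mathcal L$, that is, if $f\pm\psi\in\mathcal L$ implies $\psi=0$.

Monotonicity and homogeneity give
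$$|f(p)-f(p')|\le\max_i|\ln p_i-\ln p_i'|. \tag{1}$$
Hence the convex set $\mathcal L$ is compact under locally uniform convergence.

**Logarithmic prices.** We write $F(t)=f(e^{t_1},\dots,e^{t_n})$ and regard $F$ and $f$ as the same element of $\mathcal L$. Put $\Sigma(s)=\operatorname{diag}(s)-ss^\top$. Call a $C^2$ function $G(t)$ *regular* if
$$\nabla G\ge0,\qquad \sum_i\partial_iG\le1,\qquad \nabla^2G\preceq\Sigma(\nabla G). \tag{2}$$
The last inequality says that $e^{G(\ln p)}$ is concave in $p$. A $C^2$ function on $\mathbb R^n$ vanishing at $0$ belongs to $\mathcal L$ if and only if it satisfies (2) with equality in the middle.

**Examples.** CES preferences with elasticity $\sigma\ge0$, $\sigma\ne1$, are given by
$$f(p)=\rho^{-1}\ln\sum_ia_ip_i^\rho,\qquad \rho=1-\sigma,$$
where $a$ is a probability vector. Leontief preferences correspond to $\sigma=0$. Linear preferences are $f(p)=\ln\min_ip_i/v_i$ with $v\ge0$ and $\max_iv_i=1$. A preference exhibits substitutability (complementarity) if $s_i$ is non-decreasing (non-increasing) in $p_j$ for all $j\neq i$.

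## 3 Two indecomposable preferences suffice

Within the domain of two substitutes, SU show that a CES preference has a unique decomposition into indecomposable preferences, and that it involves a continuum of linear consumers. The full domain behaves very differently.

**Theorem 1.** *For every $n\ge2$, every $f\in\mathcal L$, and every $\beta\in(0,1)$, there are indecomposable preferences $f_1,f_2$ with*
$$f=\beta f_1+(1-\beta)f_2 .$$
*Moreover, such pairs contain a dense $G_\delta$ subset of the set of all pairs in $\mathcal L^2$ satisfying this identity.*

We prove the theorem in Appendix A.1. The idea is as follows. If the first consumer is decomposable, she behaves as a Cobb-Douglas consumer over two composite goods. Part of her willingness to substitute between these composites can be handed to the second consumer without changing market demand. An arbitrarily small change of preferences transfers a definite amount of curvature at a given price. The market has finite curvature at almost every price, so such transfers cannot continue forever.

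The proof is not constructive, and the two consumers depend on the market. We next ask for building blocks that serve many markets at once.

## 4 The size of invariant domains

Fix $R>1$ and put $r=\ln R$. We measure errors on the range of prices $P=[1,R]^n$, or $Q=[0,r]^n$ in logarithms, by $\|f\|=\max_P|f|$. Every $f\in\mathcal L$ takes values in $[0,r]$ on $P$. A domain $\mathcal D'$ *$\varepsilon$-approximates* $\mathcal D$ if each $f\in\mathcal D$ is within $\varepsilon$ of some $g\in\mathcal D'$. We do not require $\mathcal D'\subset\mathcal D$.

**Definition 1.** For a domain $\mathcal D$:

- $\operatorname{gen}_\varepsilon(\mathcal D)$ is the least number of homothetic preferences whose convex hull $\varepsilon$-approximates $\mathcal D$.
- $\dim_\varepsilon(\mathcal D)$ is the least affine dimension of an invariant domain that $\varepsilon$-approximates $\mathcal D$.
- $\operatorname{stat}_\varepsilon(\mathcal D)$ is the least $q$ for which some statistic $\iota\colon\mathcal D\to\mathbb R^q$ is $\varepsilon$-sufficient at every $p\in P$. Here $\iota$ is *$\varepsilon$-sufficient at $p$* if any two finite populations with the same average $\sum_k\beta_k\iota(f_k)$ have aggregates differing by at most $2\varepsilon$ at $p$.

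The coordinates of an approximating preference form an $\varepsilon$-sufficient statistic. Therefore
$$\operatorname{stat}_\varepsilon\le\dim_\varepsilon\le\operatorname{gen}_\varepsilon-1 .$$
For example, the Cobb-Douglas domain is generated by $n$ single-minded consumers, so all three numbers are at most $n$.

**Theorem 2.** *For each $R>1$ there is $\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $n$.*

| Domain | $\dim_\varepsilon$ and $\operatorname{stat}_\varepsilon$ | $\operatorname{gen}_\varepsilon$ |
|---|---|---|
| Leontief | $n^{\Theta(\log(1/\varepsilon))}$ | $n^{\Theta(1/\varepsilon)}$ |
| Linear | $e^{\Theta(\sqrt n)}$ | $e^{\Theta(n)}$ |
| Substitutes, complements, or all homothetic | $e^{\Theta(n)}$ | $\exp\big(e^{\Theta(n)}\big)$ |

*The implied constants depend only on $R$ in the first row, and on $R$ and $\varepsilon$ in the others.*

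The three rows follow from Propositions 2, 4, and 5 below. We begin with a tool for constructing invariant domains.

### 4.1 From local to global invariance

Parametric demand systems are often rational only on a range of prices. SU observe that repairing the translog system outside this range in the usual way destroys its invariance. The following repair preserves it. Put $\underline t=\min_it_i$ and $\tau_i(t)=\min\{t_i-\underline t,\ r\}$. For a function $G$ on $Q$, define
$$G^\sharp(t)=\underline t+G(\tau(t))-G(0),\qquad t\in\mathbb R^n .$$

**Lemma 1.** *The map $G\mapsto G^\sharp$ is affine. If $G$ is regular on $Q$, then $G^\sharp\in\mathcal L$. If $|G-F|\le\delta$ on $Q$ for some $F\in\mathcal L$, then $\|G^\sharp-F\|\le2\delta$.*

*Proof.* The first claim is clear. By (2), the function $e^{G(\ln p)}$ is the minimum on $P$ of its tangent planes $b_0+\langle b,p\rangle$, and these have $b\ge0$ and $b_0\ge0$. Let $\mu=\min_ip_i$. Up to a constant factor, $e^{G^\sharp}$ is the minimum over these planes of
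$$b_0\,\mu+\sum_ib_i\min\{p_i,R\mu\}.$$
It is therefore concave and homogeneous. For the last claim, note that $F(0)=0$ and $F(t)=\underline t+F(\tau(t))$ on $Q$. ∎

Thus the translog functions regular on $Q$ extend to a globally invariant domain with no additional parameters. More generally, rationality can always be restored at the cost of some accuracy.

**Proposition 1.** *There is $c=c(R)>0$ such that every domain $\mathcal D$ and every $\varepsilon\in(0,1)$ satisfy*
$$\dim_\varepsilon(\mathcal D)\le\operatorname{stat}_{c\varepsilon^3/n^3}(\mathcal D).$$

We prove the proposition in Appendix A.3. The loss of $n^3$ in accuracy is too large for Theorem 2, so each row needs its own construction.

### 4.2 Leontief and CES preferences

**Proposition 2.** *Fix $\sigma\ge0$, $\sigma\neq1$. For small fixed $\varepsilon$ and large $n$, both $\dim_\varepsilon$ and $\operatorname{stat}_\varepsilon$ of the CES domain with elasticity $\sigma$ are $n^{\Theta(\log(1/\varepsilon))}$. For $\sigma=0$, we also have $\operatorname{gen}_\varepsilon=n^{\Theta(1/\varepsilon)}$. The implied constants depend only on $R$ and $\sigma$.*

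The proof is in Appendix A.4. A Leontief consumer can be imitated by splitting her budget among Leontief consumers who each need only $O(1/\varepsilon)$ goods. No menu improves the order of this exponent. Without a menu, we can replace the logarithm in $f$ by a polynomial of degree $O(\log(1/\varepsilon))$.

### 4.3 Linear preferences and negative budgets

A linear consumer buys only the goods with the best ratio $v_i/p_i$. We approximate her by a consumer who ranks goods by this ratio and spreads a little money further down the ranking.

A *spending rule* is a non-decreasing submodular function $\varphi$ on subsets of $[n]$ with $\varphi(\varnothing)=0$ and $\varphi([n])=1$. The number $\varphi(A)$ is the budget share given to $A$ when $A$ consists of the top-ranked goods. Let $\mathrm{OR}_S(A)$ equal $1$ if $A$ meets $S$, and $0$ otherwise. This rule describes a linear consumer confined to the goods in $S$.

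**Lemma 2.** *For each $\eta\in(0,1)$ there is $C$ such that, for all $n$, some spending rule $\varphi$ has $\varphi(\{i\})\ge1-\eta$ for every $i$ and is a linear combination of at most $e^{C\sqrt n}$ rules $\mathrm{OR}_S$ with $|S|\le C\sqrt n$.*

The lemma is proved in Appendix A.5. The coefficients may be negative, so the consumer assigns negative budgets to some of her component bids. Submodularity ensures that the total is still rational.

**Proposition 3.** *Fix $\eta\in(0,1)$ and a finite set $V\subset\mathbb R_+$. There is an invariant domain of substitutes of dimension at most $e^{C\sqrt n}$, with $C=C(\eta,|V|)$, that contains for every $v\in V^n\setminus\{0\}$ a preference $g_v$ with the following property. At every $p\in\mathbb R^n_{++}$, every bundle demanded by $g_v$ devotes at least a share $1-\eta$ of the budget to goods maximizing $v_i/p_i$.*

*Proof.* Take $\varphi$ from Lemma 2. Let $U=\{i:v_i>0\}$ and $x_i=\ln(p_i/v_i)$ for $i\in U$. Write $s(A)=\sum_{i\in A}s_i$. Let $B$ consist of all $s\in\mathbb R_+^U$ with $s(A)\le\varphi(A)$ for $A\subset U$ and $s(U)=\varphi(U)$. Up to a normalizing constant, set
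$$g_v(p)=\varphi(U)^{-1}\min_{s\in B}\langle s,x\rangle .$$
Its exponential is a minimum of Cobb-Douglas expenditure functions. Hence $g_v\in\mathcal L$, and the demanded share vectors are the minimizers divided by $\varphi(U)$.

With $A_y=\{i\in U:x_i\le y\}$, we have
$$\langle s,x\rangle=\varphi(U)\max_ix_i-\int_{\min_ix_i}^{\max_ix_i}s(A_y)\,dy. \tag{3}$$
By the greedy theorem of Edmonds (1970), for every chain of subsets of $U$ some $s\in B$ agrees with $\varphi$ on that chain. So the minimizers are exactly those $s\in B$ with $s(A_y)=\varphi(A_y)$ for all $y$. In particular, the best goods receive a share of at least $1-\eta$.

Away from ties, the share of $i\in U$ is $[\varphi(A\cup\{i\})-\varphi(A)]/\varphi(U)$, where $A$ is the set of goods ranked above $i$. Raising another price can only shrink $A$. By submodularity, $g_v$ exhibits substitutability.

Finally, the minimal value in (3) is linear in $\varphi$. For $\varphi=\mathrm{OR}_S$, it equals $\min_{i\in S\cap U}x_i$, or $0$ if $S\cap U$ is empty. As $v$ varies, each $S$ contributes at most $|V|^{|S|}$ such functions. Thus the convex hull of all the $g_v$ has the required dimension. ∎

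**Proposition 4.** *For fixed $\varepsilon\in(0,r/16]$ and large $n$, the domain of linear preferences has $\dim_\varepsilon$ and $\operatorname{stat}_\varepsilon$ equal to $e^{\Theta(\sqrt n)}$, and $\operatorname{gen}_\varepsilon=e^{\Theta(n)}$.*

The proof is in Appendix A.6. The last bound shows that negative budgets cannot be avoided, even with a menu of arbitrary homothetic preferences.

### 4.4 Substitutes, complements, and the full domain

The simplicity of CES preferences depends on their exact functional form. Recall that the Allen elasticities of substitution are $E\,\partial_i\partial_lE/(\partial_iE\,\partial_lE)$ for $i\ne l$.

**Proposition 5.** *Fix $\sigma>0$, $\sigma\ne1$, and $\zeta>0$. Suppose $\mathcal D$ contains all smooth preferences whose Allen elasticities are within $\zeta$ of $\sigma$ at all prices. For fixed $\varepsilon<\varepsilon_0(R,\sigma,\zeta)$ and large $n$, both $\dim_\varepsilon(\mathcal D)$ and $\operatorname{stat}_\varepsilon(\mathcal D)$ are $e^{\Theta(n)}$, and $\operatorname{gen}_\varepsilon(\mathcal D)=\exp(e^{\Theta(n)})$.*

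Taking $\zeta=1/4$ and $\sigma=3/2$ or $\sigma=1/2$ covers substitutes and complements, respectively. We prove the proposition in Appendix A.7. The idea is to perturb a CES preference independently near exponentially many price vectors, keeping its elasticities almost constant.

### 4.5 Application: bidding languages for Fisher markets

Consider a Fisher market with total budget $1$ and supply $X\in\mathbb R^n_{++}$. Following SU, call $p\in\mathbb R^n_{++}$ an *$\varepsilon$-equilibrium* if there are demanded bundles $x_k$ with
$$\sum_ip_i\Big|X_i-\sum_kx_{k,i}\Big|\le\varepsilon .$$
An *additive language of size $q$* assigns a bid $\iota(v)\in\mathbb R^q$ to each linear preference. A deterministic price rule then chooses $p$ as an arbitrary function of $X$ and $\sum_k\beta_k\iota(v_k)$. No bound on prices is imposed here.

**Theorem 3.** *Fix $\varepsilon\in(0,1/3)$ and a finite set $V\subset\mathbb R_+$ containing $0$ and $1$. Consider linear consumers with values in $V^n\setminus\{0\}$. As $n\to\infty$, the smallest additive language that yields an $\varepsilon$-equilibrium for every population and every supply has size $e^{\Theta(\sqrt n)}$.*

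*Proof.* For the upper bound, apply Proposition 3 with $\eta=\varepsilon/4$ and let the bid be the coordinates of $g_v$. The market maker recovers $g=\sum_k\beta_kg_{v_k}$ and minimizes the convex function
$$\langle X,p\rangle-(1-\eta)g(p)-\frac\eta n\sum_i\ln p_i .$$
A minimizer exists because $g(p)\le\ln\max_ip_i$. At the minimizer,
$$p_iX_i=(1-\eta)\sum_k\beta_ks_{k,i}+\eta/n$$
for some share vectors $s_k$ demanded by $g_{v_k}$. Each $s_k$ is within $\ell_1$-distance $2\eta$ of a share vector demanded by the true consumer. Hence $p$ is a $4\eta$-equilibrium.

For the lower bound, consider consumers who value the goods in a nonempty set $S$ at $1$ and the others at $0$. Take two populations with the same aggregate bid and a nonempty set $T$ of goods. Let $\alpha$ and $\alpha'$ be their income shares of consumers whose set $S$ meets $T$. Let the supply be $1$ for goods in $T$ and $\delta$ for the others. Both populations receive the same prices $p$.

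The second population spends at most $\alpha'$ on $T$, so $\sum_{i\in T}p_i\le\alpha'+\varepsilon<2$. Consequently, a consumer whose set meets $T$ buys only goods priced below $2$. The supply of such goods is worth at most $\sum_{i\in T}p_i+2n\delta$. The equilibrium condition for the first population gives
$$\alpha\le\sum_{i\in T}p_i+2n\delta+\varepsilon\le\alpha'+2\varepsilon+2n\delta .$$
Letting $\delta\to0$ and using symmetry, we get $|\alpha-\alpha'|\le2\varepsilon$.

At prices equal to $1$ on $T$ and $R$ elsewhere, the two aggregate preferences take the values $r(1-\alpha)$ and $r(1-\alpha')$. So the bid is $\varepsilon r$-sufficient on $\{1,R\}^n$. Corollary 1 in Appendix A.2 gives $q\ge e^{c\sqrt n}$. ∎

## A Proofs

### A.1 Proof of Theorem 1

We use the following fact (Rockafellar, 1970, Theorem 24.5). If concave functions $g^l$ converge to $g$, points $p^l$ converge to $p$, and $g$ is differentiable at $p$, then supergradients of $g^l$ at $p^l$ converge to $\nabla g(p)$.

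**Lemma 3.** *Suppose $g\pm\psi\in\mathcal L$. Let $w\in C^2(\mathbb R)$ satisfy $w(0)=0$, $|w'|\le1$, and $w''\le1-(w')^2$. Then $g+w(\psi)\in\mathcal L$.*

*Proof.* The function $\frac{t_1+t_2}2+w\big(\frac{t_1-t_2}2\big)$ has gradient $\big(\frac{1+w'}2,\frac{1-w'}2\big)$ and satisfies (2). It therefore defines a two-good expenditure function $H$. Since $H$ is non-decreasing, concave, and homogeneous, $e^{g+w(\psi)}=H(e^{g+\psi},e^{g-\psi})$ is an expenditure function. ∎

Let $\mathcal K$ be the set of pairs $(f_1,f_2)\in\mathcal L^2$ with $\beta f_1+(1-\beta)f_2=f$. It is convex, compact, and metrizable, and it contains $(f,f)$. By Alexandrov's theorem, the concave function $f$ is twice differentiable on a countable dense set $Z$ of prices.

Call $g\in\mathcal L$ a *component* if $f=\alpha g+(1-\alpha)g'$ for some $\alpha\in(0,1]$ and $g'\in\mathcal L$. Superdifferentials of concave functions add, so every component is differentiable at the points of $Z$. Fix $p\in Z$, a good $i$ with unit vector $e_i$, and $\eta>0$. For a component $g$, put
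$$\kappa(g)=\limsup_{h\to0}\frac{2g(p)-g(p+he_i)-g(p-he_i)}{h^2}.$$
The functional $\kappa$ is convex, and $0\le\kappa(g)\le\kappa(f)/\alpha<\infty$.

Let $\mathcal U\subset\mathcal K$ consist of the pairs such that $|\partial_i\psi(p)|<\eta$ whenever $f_1\pm\psi\in\mathcal L$. The derivative exists because $f_1\pm\psi$ are components.

*The set $\mathcal U$ is open.* Suppose pairs outside $\mathcal U$, with witnesses $\psi^l$, converge to $(f_1,f_2)$. By compactness of $\mathcal L$, a subsequence of $\psi^l$ converges to some $\psi$ with $f_1\pm\psi\in\mathcal L$. Gradients converge at $p$, so $|\partial_i\psi(p)|\ge\eta$.

*The set $\mathcal U$ is dense.* Let $O\subset\mathcal K$ be nonempty and open, and let $\kappa^*$ be the infimum of $\kappa(f_1)$ over $O$. Choose a pair in $O$ with $\kappa(f_1)<\kappa^*+\eta^2/2$. Move it slightly toward $(f,f)$. It stays in $O$, and the inequality persists by convexity of $\kappa$. Both new preferences are now mixtures of the two old ones with positive weights. Hence
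$$f_2=\alpha f_1+(1-\alpha)g\qquad\text{for some }\alpha\in(0,1),\ g\in\mathcal L .$$

We claim that this pair is in $\mathcal U$. Suppose instead that $f_1\pm\psi\in\mathcal L$ and $a=\partial_i\psi(p)$ satisfies $|a|\ge\eta$. Put $\Lambda=\beta/((1-\beta)\alpha)$. Choose an even $C^2$ function $w_0$ with compactly supported derivative such that
$$w_0''(0)=\tfrac12,\qquad-\tfrac1{2\Lambda}\le w_0''\le\tfrac12 .$$
For small $\delta>0$, let
$$w(x)=\delta^2\Big[w_0\Big(\frac{x-\psi(p)}\delta\Big)-w_0\Big(\frac{-\psi(p)}\delta\Big)\Big].$$
Since $w'=O(\delta)$, both $w$ and $-\Lambda w$ satisfy the assumptions of Lemma 3. Therefore
$$\tilde f_1=f_1+w(\psi),\qquad\tilde f_2=\alpha\big(f_1-\Lambda w(\psi)\big)+(1-\alpha)g$$
form a pair in $\mathcal K$. Since $w=O(\delta^2)$ uniformly, this pair lies in $O$. But
$$w(\psi(p\pm he_i))-w(\psi(p))=\tfrac14a^2h^2+o(h^2),$$
so $\kappa(\tilde f_1)=\kappa(f_1)-a^2/2<\kappa^*$, a contradiction.

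*Conclusion.* Intersect the sets $\mathcal U$ over $p\in Z$, $i\in[n]$, and $\eta=1,\frac12,\frac13,\dots$, together with the analogous sets for the second consumer. By Baire's theorem, the intersection is a dense $G_\delta$. Take a pair in it, and suppose $f_1\pm\psi\in\mathcal L$. The gradients of $f_1+\psi$ and $f_1-\psi$ agree on $Z$. By convergence of gradients, they agree wherever both exist, and hence almost everywhere. As $\psi$ is locally Lipschitz and $\psi(\mathbf 1)=0$, we get $\psi=0$. The same argument applies to $f_2$. ∎

### A.2 Lower bounds on sufficient statistics

**Lemma 4.** *Let $\iota$ be $\varepsilon$-sufficient at $p$ on a finite domain. Then some affine function $\ell_p$ satisfies $|f(p)-\ell_p(\iota(f))|\le\varepsilon$ for all $f$ in the domain.*

*Proof.* Otherwise, linear programming duality gives weights $w_f$ with
$$\sum|w_f|=1,\qquad\sum w_f=0,\qquad\sum w_f\,\iota(f)=0,\qquad\sum w_ff(p)>\varepsilon .$$
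The positive and negative parts of $2w$ are two populations that violate sufficiency. ∎

The next lemma is the pattern matrix argument of Sherstov (2011), adapted to prices.

**Lemma 5.** *Let $n\ge2km$. Suppose that, for each set $S$ of $m$ goods, a preference $f_S$ satisfies $f_S(p)=h(|\{i\in S:p_i=R\}|)$ on $\{1,R\}^n$. Define $H(z)=h(|\{b:z_b=1\}|)$ on $\{\pm1\}^m$, and suppose that every polynomial of degree less than $d$ differs from $H$ by at least $\gamma>\varepsilon$ somewhere. If a statistic in $\mathbb R^q$ is $\varepsilon$-sufficient on $\{1,R\}^n$ for these preferences, then*
$$q+1\ge k^d\Big(\frac{\gamma-\varepsilon}{r+\varepsilon}\Big)^2 .$$

*Proof.* All expectations and norms refer to uniform probability measures. By duality, there is $\psi$ on $\{\pm1\}^m$ with $\mathbb E|\psi|=1$ and $\mathbb E\psi H\ge\gamma$ whose Fourier coefficients $\hat\psi(J)$ vanish for $|J|<d$. Note that $|\hat\psi(J)|\le1$.

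Label $2km$ goods by triples $(b,j,w)\in[m]\times[k]\times\{\pm1\}$. For $x\in\{\pm1\}^{m\times k}$, let $p^x$ price the good $(b,j,w)$ at $R$ if $wx_{bj}=1$, and all remaining goods at $1$. For $y=(j_b,w_b)_{b\le m}$, let $S_y=\{(b,j_b,w_b):b\le m\}$. Then $f_{S_y}(p^x)=H(z)$, where $z_b=w_bx_{b,j_b}$ is uniformly distributed.

The kernel $\Psi(y,x)=\psi(z)$ has the expansion
$$\sum_{J}\ \sum_{j'\in[k]^J}\hat\psi(J)\Big[\mathbb 1_{\{j_J=j'\}}\prod_{b\in J}w_b\Big]\Big[\prod_{b\in J}x_{b,j'_b}\Big].$$
The first brackets are orthogonal functions of $y$ with norms $k^{-|J|/2}$. The second brackets are orthonormal functions of $x$. Hence $\Psi$ has operator norm at most $k^{-d/2}$.

By Lemma 4, some kernel $M$ of rank at most $q+1$ is within $\varepsilon$ of $f_{S_y}(p^x)$. Its trace norm is at most $\sqrt{q+1}\,(r+\varepsilon)$. Thus
$$\gamma-\varepsilon\le\mathbb E[M\Psi]\le\sqrt{q+1}\,(r+\varepsilon)\,k^{-d/2}.\qquad∎$$

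**Corollary 1.** *Fix $\varepsilon<r/3$. For large $n$, a statistic that is $\varepsilon$-sufficient on $\{1,R\}^n$ for the preferences $f_S(p)=\ln\min_{i\in S}p_i$ has at least $e^{c\sqrt n}$ coordinates.*

*Proof.* Here $H=r\cdot\mathrm{AND}$. A polynomial within $1/3$ of AND on the $m$-dimensional cube has degree at least $c\sqrt m$ (Nisan and Szegedy, 1994). Apply Lemma 5 with $k=2$, $m=\lfloor n/4\rfloor$, and $\gamma=r/3$. ∎

### A.3 Proof of Proposition 1

Fix a smooth probability density supported in $[-1,1]$. For $\eta\in(0,1)$, let $\omega$ be its rescaling to $[-\eta,\eta]$. Put
$$K(t)=\prod_i\omega(t_i),\qquad\theta=\frac\eta{5(n+1)^3},\qquad u=\frac{\mathbf 1}{n+1}.$$

**Lemma 6.** *Let $F\in\mathcal L$. Suppose that $\tilde F\in C^2(Q)$, and that $\tilde F-F*K$ and its partial derivatives of orders one and two are bounded by $\theta$ on $Q$. Then $G=(1-\eta)\tilde F+\eta\langle u,t\rangle$ is regular on $Q$, and $\|G^\sharp-F\|\le2\eta(r+2)$.*

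*Proof.* The smooth function $F_1=F*K$ is a mixture of translates of $F$. Hence it belongs to $\mathcal L$ up to a constant, and it is within $\eta$ of $F$ by (1).

Let $s^0=(1-\eta)\nabla F_1+\eta u$ and $s=\nabla G$, so that $|s_i-s^0_i|\le\theta$. The numbers $s_i^0$ and $1-\sum_is_i^0$ are at least $\eta/(n+1)$. This gives the first two conditions in (2).

The map $\Sigma$ is concave in the semidefinite order, and $\Sigma(u)\succeq(n+1)^{-2}I$. Therefore
$$\Sigma(s^0)\succeq(1-\eta)\nabla^2F_1+\eta(n+1)^{-2}I .$$
Replacing $s^0$ by $s$ changes the left side by at most $\theta+2\sqrt n\,\theta+n\theta^2\le4n\theta$ in operator norm. Replacing $F_1$ by $\tilde F$ changes the right side by at most $n\theta$. Since $5n\theta\le\eta(n+1)^{-2}$, the third condition holds.

Finally, $|G-F|\le\theta+\eta+\eta r$ on $Q$, and Lemma 1 applies. ∎

To prove the proposition, put $\eta=\varepsilon/(2r+5)$ and take a finite $\eta$-net $\mathcal D_0\subset\mathcal D$. Let $\iota$ be a $\delta$-sufficient statistic in $\mathbb R^q$. Apply Lemma 4 at the points of a grid of mesh $\delta$ in $Q$. For $f\in\mathcal D_0$, we obtain step functions $A_f$ on $Q$ that depend affinely on $\iota(f)$ and satisfy $|A_f-F|\le2\delta$.

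The function $F^\sharp$ equals $F$ on $Q$. It belongs to $\mathcal L$, since it results from substituting the concave functions $\min\{p_i,R\min_jp_j\}$ into $E$. It is everywhere within $2\delta$ of $\underline t+A_f(\tau(t))$. Let $\tilde F$ be the convolution of the latter function with $K$. Then $\tilde F-F^\sharp*K$ and its first two derivatives are bounded by $C\delta/\eta^2$. This is at most $\theta$ for $\delta=c\varepsilon^3/n^3$.

Lemma 6 now gives preferences $G^\sharp$ that depend affinely on $\iota(f)$. Their convex hull has dimension at most $q$ and approximates $\mathcal D$ within $2\eta(r+2)+\eta=\varepsilon$. ∎

### A.4 Proof of Proposition 2

*Upper bound on dimension.* Put $\eta=\varepsilon/(2r+2)$ and assume $\eta\le1/4$. Expand $(1-\eta)\rho^{-1}\ln y$ around the midpoint of the interval between $1$ and $R^\rho$. The Taylor series and its derivatives converge geometrically on this interval. So there is a polynomial $W$ of degree $d\le C\log(1/\varepsilon)$ such that $\phi(x)=W(e^{\rho x})$ is within $\eta/4$ of $(1-\eta)x$ on $[0,r]$, together with two derivatives. In particular, $0\le\phi'\le1$ and $\phi''\le\phi'(1-\phi')$.

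For a CES preference $F$ with $s=\nabla F$, let $G=\phi(F)$. Then $\nabla G=\phi's$ and
$$\nabla^2G=\phi'\nabla^2F+\phi''ss^\top\preceq\phi'\Sigma(s)+\phi'(1-\phi')ss^\top=\Sigma(\phi's).$$
Thus $G$ is regular on $Q$, and Lemma 1 gives $\|G^\sharp-F\|\le2\eta(r+1)=\varepsilon$. Also, $G=W(\sum_ia_ie^{\rho t_i})$ is a polynomial of degree at most $d$ in the functions $e^{\rho t_i}$. Hence the convex hull of all the $G^\sharp$ has dimension at most $(n+1)^d$.

*Lower bound on statistics.* Let $f_S$ have equal weights on a set $S$ of $m$ goods. In Lemma 5, we then have $h(j)=\chi(j/m)$, where $\chi(y)=\rho^{-1}\ln(1+(R^\rho-1)y)$. On $[0,1]$, $|\chi^{(m)}|\ge(m-1)!\,c^m$.

The expectation of $H(z)\prod_bz_b$ equals $2^{-m}$ times the $m$th finite difference of $\chi$ with step $1/m$. Its absolute value is therefore at least $2^{-m}m^{-m}(m-1)!\,c^m\ge c_1^m$ for some $c_1\in(0,1)$. Polynomials of degree less than $m$ are orthogonal to $\prod_bz_b$, so we may take $d=m$ and $\gamma=c_1^m$.

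Choose the largest $m$ with $c_1^m\ge2\varepsilon$, and let $k=\lfloor n/(2m)\rfloor$. For large $n$, Lemma 5 gives $\operatorname{stat}_\varepsilon\ge n^{m/2}$, where $m\ge c\log(1/\varepsilon)$.

*Upper bound on Leontief generators.* Use the at most $n^k$ preferences $\ln\big(\frac1k\sum_{j\le k}p_{i_j}\big)$. Drawing $i_1,\dots,i_k$ independently from $a$ defines a mixture of them. The sample mean of prices is at least $1$, has expectation $\langle a,p\rangle$, and has variance at most $(R-1)^2/(4k)$. By Taylor's formula, the mixture is within $(R-1)^2/(8k)$ of $\ln\langle a,p\rangle$. So $k=O(1/\varepsilon)$ suffices.

*Lower bound on Leontief generators.* Suppose $\sum_k\beta_kg_k$ is within $\varepsilon$ of a Leontief preference $f$. Put $\lambda(x)=\ln\frac{1+e^x}2$. Concavity of $e^{g_k}$ and linearity of $e^f$ give, for $p\in P$,
$$\sum_k\beta_k\lambda(g_k(p))\le\sum_k\beta_kg_k\Big(\frac{p+\mathbf 1}2\Big)\le f\Big(\frac{p+\mathbf 1}2\Big)+\varepsilon=\lambda(f(p))+\varepsilon .$$
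On $[0,r]$, we have $0\le\lambda'\le1$ and $\lambda''\ge R/(1+R)^2$. Expanding $\lambda$ at $f(p)$ yields
$$\sum_k\beta_k\big(g_k(p)-f(p)\big)^2\le C\varepsilon .$$
Average over uniformly distributed $p\in\{1,R\}^n$. Some generator then satisfies $\mathbb E(g_k-f)^2\le C\varepsilon$. Assign it to $f$.

If $f_S$ and $f_{S'}$, with $|S|=|S'|=m$, are assigned the same generator, then
$$4C\varepsilon\ge\mathbb E(f_S-f_{S'})^2\ge R^{-2}\,\mathbb E\big(e^{f_S}-e^{f_{S'}}\big)^2=\frac{(R-1)^2}{4R^2}\cdot\frac{|S\triangle S'|}{m^2}.$$
For $m=\lfloor c/\varepsilon\rfloor$ with small $c$, this forces $|S\triangle S'|\le m$. So one generator is assigned to at most $2^mn^{m/2}$ of the $\binom nm$ sets. For large $n$, we get $\operatorname{gen}_\varepsilon\ge n^{m/3}$. ∎

### A.5 Proof of Lemma 2

Put $\alpha=\eta/3$. We construct a symmetric rule of low degree, make it sparse by sampling, and then restore submodularity.

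*Step 1: a concave polynomial.* Let $k$ be the least odd integer with $k^2\ge31n/\alpha$. Define the Jackson-type polynomial $w$, of degree $3(k-1)$, by
$$w(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{\sin\vartheta}\Big)^6 .$$
On $(0,1]$, we have $0\le w(z)\le z^{-3}$. For $z\le k^{-2}$, we have $\vartheta\le\pi/(2k)$, and hence $w(z)\ge(2k/\pi)^6$. Thus
$$Z=\int_0^1zw(z)\,dz\ge\frac{32k^2}{\pi^6}\ge\frac n\alpha .$$
The function $h(y)=Z^{-1}\int_0^1\min\{y,z\}\,w(z)\,dz$ is a polynomial of degree at most $d=3k$. It is concave and non-decreasing on $[0,1]$, with $h(0)=0$ and $h(1)=1$. Moreover,
$$1-h(1/n)\le Z^{-1}\int_{1/n}^1z^{-2}\,dz\le\alpha .$$
So $h(|A|/n)$ is a spending rule that gives at least $1-\alpha$ to singletons.

*Step 2: sampling.* Write $1-h(1-x)=\sum_{j=1}^d\lambda_jx^j$, where $\sum_j\lambda_j=1$. This polynomial is bounded by $1$ on $[0,1]$. Lagrange interpolation at $0,\frac1d,\dots,1$ gives
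$$\sum_j|\lambda_j|\le\sum_{j=0}^d\frac{(2d)^d}{j!\,(d-j)!}\le(4e)^d .$$
Let $S_j$ be the set of goods obtained in $j$ independent uniform draws. Then
$$h(|A|/n)=\sum_j\lambda_j\big[1-(1-|A|/n)^j\big]=\sum_j\lambda_j\,\mathbb E\,\mathrm{OR}_{S_j}(A).$$
Put $\delta=\alpha/(2n^2)$ and $\delta'=\delta(4e)^{-d}$. For each $j$, replace the expectation by an average over $N=\lceil n/\delta'^2\rceil$ independent samples. By Hoeffding's inequality, the error exceeds $\delta'$ for some $A$ with probability at most $2^n\cdot2e^{-2n}<1$.

We thus obtain a combination $\varphi_1$ of at most $dN\le e^{C\sqrt n}$ rules $\mathrm{OR}_S$ with $1\le|S|\le d$. It satisfies $\varphi_1(\varnothing)=0$, $\varphi_1([n])=1$, and $|\varphi_1(A)-h(|A|/n)|\le\delta$ for all $A$.

*Step 3: restoring submodularity.* The rule $\varphi_2(A)=1-(1-|A|/n)^2$ is a combination of at most $n^2$ rules $\mathrm{OR}_S$ with $|S|\le2$. Its increments are at least $n^{-2}$, and its second differences equal $-2n^{-2}$.

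Let $\varphi=(1-\alpha)\varphi_1+\alpha\varphi_2$. Its increments are at least $-2\delta+\alpha n^{-2}=0$, and its second differences are at most $4\delta-2\alpha n^{-2}=0$. So $\varphi$ is a spending rule, and $\varphi(\{i\})\ge(1-\alpha)(1-2\alpha)\ge1-\eta$. ∎

### A.6 Proof of Proposition 4

*Upper bounds.* Put $\eta=\varepsilon/(1+2r)$. Raising all values to at least $1/R$ does not change a linear preference on $P$. Rounding them up to integer powers of $e^{-\eta}$ changes it by at most $\eta$. The rounded values lie in a set $V$ with $|V|\le r/\eta+1$. Hence $\operatorname{gen}_\varepsilon\le|V|^n$.

For rounded $v$, the shares of the linear preference $f_v$ and of the preference $g_v$ from Proposition 3 differ by at most $2\eta$ in $\ell_1$ almost everywhere. Shares are gradients in logarithmic prices, so $\|g_v-f_v\|\le2\eta r$. Hence $\dim_\varepsilon\le e^{C\sqrt n}$.

*Lower bounds.* Corollary 1 gives $\operatorname{stat}_\varepsilon\ge e^{c\sqrt n}$. It remains to count generators.

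For nonempty $S$, let $p^S$ equal $R$ on $S$ and $1$ elsewhere. Write $p^{-i}$ for $p^{[n]\setminus\{i\}}$. The affine functional
$$\Gamma_S(g)=r-g(p^S)+\frac1{|S|}\sum_{i\in S}g(p^{-i})$$
vanishes at $f_S=\ln\min_{i\in S}p_i$. If a mixture of generators is within $\varepsilon\le r/16$ of $f_S$, then some generator $g$ has $\Gamma_S(g)\le r/8$. Both $r-g(p^S)$ and the terms $g(p^{-i})$ are non-negative.

Let $A(g)=\{i:g(p^{-i})<r/2\}$. For $i\notin S$, we have $p^{-i}\ge p^S$, and so $g(p^{-i})\ge7r/8$. Thus $A(g)\subset S$. By Markov's inequality, $|S\setminus A(g)|\le n/4$.

Hamming balls of radius $n/4$ around the sets $A(g)$ therefore cover all nonempty sets. By Hoeffding's inequality, each ball contains at most $2^ne^{-n/8}$ sets. Hence $\operatorname{gen}_\varepsilon\ge\frac12e^{n/8}$. ∎

### A.7 Proof of Proposition 5

It suffices to prove the upper bounds for $\mathcal D=\mathcal L$.

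*Upper bound on generators.* Take a grid of mesh at most $\varepsilon/3$ in $Q$ with $M\le C^n$ points. Classify preferences by their values on the grid, rounded down to multiples of $\varepsilon/3$. By (1), members of one class are within $\varepsilon$ of each other. There are at most $(3r/\varepsilon+1)^M$ classes. Choose one generator from each.

*Upper bound on dimension.* We use Lemma 6 with $\eta=\varepsilon/(2r+4)$. Let $L=r+\eta$, and expand $\omega$ in a Fourier series on $[-L,L]$ with coefficients $b_j$. Put $w_j=|b_j|(1+\pi|j|/L)^2$. Since $\omega$ is smooth, $A=\sum_j\sqrt{w_j}$ is finite.

In the product expansion of $K$ on $[-L,L]^n$, the term indexed by $\mathbf j\in\mathbb Z^n$ and its first two derivatives are bounded by $w_{\mathbf j}=\prod_iw_{j_i}$. Also, $\sum_{\mathbf j}\sqrt{w_{\mathbf j}}=A^n$. For $\lambda>0$, let $\tilde K$ keep only the terms with $\sqrt{w_{\mathbf j}}\ge\lambda$. There are at most $A^n/\lambda$ of them. The discarded terms have $\sum w_{\mathbf j}\le\lambda A^n$. The kernel $\tilde K$ is real by the symmetry $\mathbf j\mapsto-\mathbf j$.

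For $F\in\mathcal L$ and $t\in Q$, set
$$\tilde F(t)=\int_{[-\eta,r+\eta]^n}F(x)\,\tilde K(t-x)\,dx .$$
It differs from $F*K$, together with two derivatives, by at most $\lambda A^n(r+2\eta)^{n+1}$. Choose $\lambda$ to make this equal to $\theta$. All the functions $\tilde F$ lie in one linear space of dimension at most $A^n/\lambda\le e^{Cn}$. Lemmas 6 and 1 give $\dim_\varepsilon(\mathcal L)\le e^{Cn}$.

*A family of perturbations.* Let $\rho=1-\sigma$, and put
$$F_0(t)=\rho^{-1}\ln\Big(\frac1n\sum_ie^{\rho t_i}\Big),\qquad y(t)=\nabla F_0(t).$$
Greedily choose sets $A_1,\dots,A_N$ of size $\lfloor n/2\rfloor$ at pairwise Hamming distance at least $n/4$. The bound on Hamming balls gives $N\ge e^{n/8}/(n+1)$. Let $t^j$ equal $r$ on $A_j$ and $0$ elsewhere, and let $y^j=y(t^j)$. The vectors $y(0),y^1,\dots,y^N$ are at pairwise $\ell_1$-distance at least $2\nu$, for some $\nu=\nu(R,\sigma)>0$.

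By the Cauchy-Schwarz inequality, every positive probability vector $y$ satisfies
$$D_j(y):=\sum_i\frac{(y_i-y_i^j)^2}{y_i+y_i^j}\ge\frac12\|y-y^j\|_1^2 .$$
Fix a smooth function $b$ with $b(0)=1$ that vanishes on $[\nu^2/4,\infty)$. The functions $\psi_j(t)=b(D_j(y(t)))$ have disjoint supports, vanish at $0$, and satisfy $\psi_j(t^j)=1$. They are unchanged when a multiple of $\mathbf 1$ is added to $t$.

We claim that, uniformly in $n$, $j$, and $t\in\mathbb R^n$,
$$\partial_i\psi_j=O(y_i),\qquad\partial_i\partial_l\psi_j=O(y_iy_l)\quad(i\ne l). \tag{4}$$
Let $\Psi=b\circ D_j$, with subscripts denoting derivatives in $y$. The first derivatives of $D_j$ lie in $[-3,1]$, and its Hessian is diagonal with entries in $[0,8/y_a]$. Hence
$$\Psi_a=O(1),\qquad\Psi_{aa}=O(1/y_a),\qquad\Psi_{aa'}=O(1)\quad(a\neq a').$$
Since $\partial y_a/\partial t_l=\rho y_l(\mathbb 1_{a=l}-y_a)$, we have
$$\partial_i\psi_j=\rho y_i\Big(\Psi_i-\sum_ay_a\Psi_a\Big),\qquad\frac{\partial\Psi_a}{\partial t_l}=\rho y_l\Big(\Psi_{al}-\sum_{a'}y_{a'}\Psi_{aa'}\Big).$$
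The last expression is $O(y_l)$ for $a\ne l$ and $O(1)$ for $a=l$. So the $t_l$-derivative of $\sum_ay_a\Psi_a$ is $O(y_l)$. Differentiating the first identity in $t_l$ gives (4).

For $\xi\in\{\pm1\}^N$, put $F_\xi=F_0+\gamma\sum_j\xi_j\psi_j$. By (4) and disjointness of supports, its gradient $s$ and cross derivatives satisfy
$$s_i=y_i\big(1+O(\gamma)\big),\qquad\partial_i\partial_lF_\xi=-y_iy_l\big(\rho+O(\gamma)\big).$$
The matrix $\Sigma(s)-\nabla^2F_\xi$ has zero row sums and off-diagonal entries $-y_iy_l(\sigma+O(\gamma))$. For small $\gamma$, these entries are negative, so the matrix is positive semidefinite. Thus $F_\xi\in\mathcal L$.

The Allen elasticities of $F_\xi$ are $1+\partial_i\partial_lF_\xi/(s_is_l)=\sigma+O(\gamma)$. Hence, for some $\gamma=\gamma(R,\sigma,\zeta)>0$, all the $F_\xi$ belong to $\mathcal D$, and
$$F_\xi(t^j)-F_0(t^j)=\gamma\xi_j .$$

*Lower bounds.* Let $\varepsilon<\gamma$. By Lemma 4, the vectors $\gamma\xi$ are all within $\varepsilon$, in the maximum norm, of an affine subspace of $\mathbb R^N$ of dimension at most $\operatorname{stat}_\varepsilon(\mathcal D)$. This subspace meets every open orthant, which no affine hyperplane does. Hence $\operatorname{stat}_\varepsilon(\mathcal D)\ge N$.

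Finally, if a mixture of generators is within $\varepsilon$ of $F_\xi$, then some generator $G$ satisfies
$$\sum_j\xi_j\big(G(t^j)-F_0(t^j)\big)\ge(\gamma-\varepsilon)N .$$
The differences in this sum are bounded by $r$. By Hoeffding's inequality, a fixed $G$ satisfies the inequality for at most a fraction $\exp(-(\gamma-\varepsilon)^2N/(2r^2))$ of the vectors $\xi$. Therefore $\operatorname{gen}_\varepsilon(\mathcal D)\ge e^{cN}\ge\exp(e^{c'n})$ for large $n$. ∎
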